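# A Short Proof of the $O(k^2n\log^2 n)$ Bound for the Hitchcock Transportation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Tokuyama and Nakano showed that the Hitchcock transportation problem with $n$ supply points and $k\le n$ demand points can be solved in $O(k^2n\log^2 n)$ time. We give a short, self-contained proof for arbitrary real data, with arithmetic operations and comparisons counted at unit cost. The algorithm is a variant of Orlin's scaling method. Every augmentation starts or ends at one fixed point, and the net supply of each group of the other points is rounded to the *nearest* multiple of the scaling unit. The number of augmentations then follows from a single inequality.

## 1 Introduction

Suppose that $n$ farms deliver their grain to $k$ mills. Farm $j$ has $\omega_j\ge0$ tons, mill $i$ needs $\lambda_i\ge0$ tons, and carrying a ton from $j$ to $i$ costs $\alpha_{i,j}$. Finding a cheapest delivery plan is the Hitchcock transportation problem:

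$$\text{Minimize}\quad\sum_{i,j}\alpha_{i,j}y_{i,j}\quad\text{subject to}\quad\sum_j y_{i,j}=\lambda_i,\quad\sum_i y_{i,j}=\omega_j,\quad y_{i,j}\ge0. \tag{1}$$

We assume that $\sum_i\lambda_i=\sum_j\omega_j$, that $n\ge2$, and, by symmetry, that $n\ge k$.

When $k$ is small, the time bounds of Orlin's minimum-cost flow algorithm [8] and of its refinement for transportation problems [6] are still at least quadratic in $n$. Tokuyama and Nakano [10, Theorem 4] obtained $O(k^2n\log^2n)$. Brenner [3] later gave $O(nk^2(\log n+k\log k))$, which is better for very small $k$ but does not imply their bound in general. Neither does the almost-linear flow algorithm of [4], which needs integer data and whose running time depends on their length.

We know two routes to the $O(k^2n\log^2n)$ bound. The report [10] puts the costs in general position and cuts the supplies into binary pieces. It designs a weakly polynomial insertion algorithm and then modifies it by Orlin's technique, with several steps only outlined.

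The other route combines the heaps of [10] with a full analysis of Orlin's algorithm (see [2, 7, 8], and [1] for a recent formal verification). There, an augmentation made for one node also disturbs a second node. The augmentations are therefore counted through a potential function, which charges them to nodes of large excess. A further argument follows each such node through the later stages until it is merged with another.

In this paper, all augmentations start or end at a fixed *depot*, whose excess is ignored. With scaling unit $\Delta$, one augmentation brings a point's excess into $[-\Delta/2,\Delta/2]$ and disturbs no point but the depot. As a result, a group of points with net supply $B$ needs an augmentation at the start of a stage only if

$$\Delta/2<|B|\le13(n+k+1)^3\Delta .$$

Since $B$ depends only on the group, this happens $O(\log n)$ times. The proof needs no potential function for the count, no binary decomposition and no general position. It uses only binary heaps and Dijkstra's algorithm as outside tools.

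Most ingredients are known:

- Scaling is due to Edmonds and Karp [5], and the update of prices by shortest distances to [5, 11].
- Splitters and the heaps for pairs of demand points come from [10].
- Merging along edges of large flow, resetting $\Delta$, and the cut estimate that gives the upper bound on $|B|$ are Orlin's [8]. We keep a forest instead of contracting, as in [2, 7].
- A fixed root and costly artificial edges are familiar from network simplex methods; see [9] for scaling versions of the dual method.

Our contribution is the nearest rounding against a depot and the shorter analysis that it allows. We do not treat the separate randomized result of [10] for supplies of bounded ratio.

## 2 Splitters and pushes

Regard the demand points $i$ and the supply points $j$ as the two disjoint sides of a complete bipartite graph. The edge $(i,j)$ *carries* $y_{i,j}$, and is *positive* if $y_{i,j}>0$. The *excesses* are

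$$e(i)=\sum_j y_{i,j}-\lambda_i,\qquad e(j)=\omega_j-\sum_i y_{i,j}.$$

They always sum to zero. Increasing $y_{i,j}$ moves excess from $j$ to $i$, and decreasing it moves excess from $i$ to $j$.

A *splitter* is a vector $G=(g_1,\dots,g_k)$. We say that $y$ *fits* $G$ if $y\ge0$ and every positive edge $(i,j)$ satisfies

$$\alpha_{i,j}-g_i=\min_h(\alpha_{h,j}-g_h).\tag{2}$$

**Lemma 1.** *If $y$ fits $G$ and all excesses are zero, then $y$ is optimal.*

**Proof.** Any feasible $y'$ has cost

$$\sum_i g_i\lambda_i+\sum_{i,j}(\alpha_{i,j}-g_i)y'_{i,j}\ \ge\ \sum_i g_i\lambda_i+\sum_j\omega_j\min_h(\alpha_{h,j}-g_h),$$

and equality holds for $y'=y$. □

For each ordered pair $(a,b)$ of distinct demand points, we keep a heap of the supply points $j$ with $y_{a,j}>0$. The key of $j$ is $\alpha_{b,j}-\alpha_{a,j}$, which does not depend on $G$. Let $q(a,b)$ be an element of least key.

**Lemma 2. (Push)** *Suppose that $y$ fits $G$ and every positive edge carries at least $\Delta>0$. Let $u\neq w$, where $u$ is a supply point or has a positive edge, and $w$ is a demand point or has a positive edge. In $O(k^2\log n)$ time we can update $y$, $G$ and the heaps so that $y$ fits $G$, $e(u)$ falls by $\Delta$, $e(w)$ rises by $\Delta$, and no other excess changes. Only $O(k)$ edges change, each by $\pm\Delta$.*

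**Proof.** If $u$ is a demand point, put $s=u$. Otherwise choose $s$ minimizing $\alpha_{s,u}-g_s$, and add $\Delta$ to $y_{s,u}$. If $w$ is a demand point, put $t=w$. Otherwise choose $t$ with $y_{t,w}>0$, and subtract $\Delta$ from $y_{t,w}$. Now $y$ still fits $G$, and it remains to move $\Delta$ from $s$ to $t$. We may assume $s\ne t$, so that $s$ has a positive edge.

Form a directed graph on the demand points. If $a$ has a positive edge, draw an arc to every $b\neq a$, of length

$$\ell(a,b)=(\alpha_{b,q(a,b)}-g_b)-(\alpha_{a,q(a,b)}-g_a)\ \ge\ 0.$$

Dijkstra's algorithm finds the distances $d_a$ from $s$ and a simple shortest path $P$ from $s$ to $t$ in $O(k^2)$ time. The distances are finite, because $s$ has an arc to every other node. Whenever $y_{a,j}>0$ and $b\ne a$,

$$(\alpha_{b,j}-g_b-d_b)-(\alpha_{a,j}-g_a-d_a)\ \ge\ \ell(a,b)+d_a-d_b\ \ge\ 0,$$

with equality throughout if $(a,b)\in P$ and $j=q(a,b)$. Replace each $g_a$ by $g_a+d_a$. Then $y$ still fits $G$, and the edge $(b,q(a,b))$ satisfies (2) for every $(a,b)\in P$.

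For all arcs $(a,b)\in P$ simultaneously, subtract $\Delta$ from $y_{a,q(a,b)}$ and add it to $y_{b,q(a,b)}$. The former value was at least $\Delta$, since it was positive and $a\ne t$. This moves $\Delta$ from $s$ to $t$ and preserves the fit.

In the whole operation, each demand point sees at most one addition and one subtraction. Thus $O(k)$ edges change, each by $\pm\Delta$, and each requires at most $k-1$ heap updates. □

We call this operation a *push* from $u$ to $w$.

## 3 Rounding method

**Theorem 3.** *For $n\ge k$ and arbitrary real costs and nonnegative real supplies and demands of equal total, problem (1) can be solved deterministically in $O(k^2n\log^2n)$ time, where arithmetic operations and comparisons take unit time.*

Put $W=\sum_j\omega_j$, which we may assume positive, and $N=n+k+1$. Demand point 1 is the *depot*.

So that the depot always has something to send, we add a supply point $0$ with $\omega_0=12NW$, and raise $\lambda_1$ by $\omega_0$. There are now $N$ points. The new costs are $\alpha_{1,0}=0$ and $\alpha_{i,0}=M$ for $i\ne1$, where $M$ exceeds twice the largest original $|\alpha_{i,j}|$.

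Every optimal solution of the enlarged problem has $y_{1,0}=\omega_0$. Otherwise $y_{i,0}>0$ and $y_{1,j}>0$ for some $i\ne1$ and $j\ne0$. Shifting a small amount from these two edges to $(1,0)$ and $(i,j)$ would save $M+\alpha_{1,j}-\alpha_{i,j}>0$ per unit. Hence it suffices to solve the enlarged problem.

The algorithm permanently *marks* edges that carry a large amount, and keeps a rooted forest made of marked edges. Initially no edge is marked and each point is a tree by itself. The depot always remains a root.

**Procedure Transport**

```
Δ = 2W;  G = 0;  y = 0, except that y(1,0) = ω₀;
repeat                                 { one stage, with unit Δ }
1.    Round(v) for every point v;
2.    while some unmarked edge carries at least 6NΔ
2.1.      mark it;
2.2.      if it joins two trees, with roots r ≠ depot and r', then
              add it to the forest, keeping r' as the root;
              move all of e(r) to r' along the tree path;  { a link }
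              Round(r');
3.    μ = the largest |e(v)| over v ≠ depot;
      if μ = 0 then return y;
4.    if all unmarked edges carry 0 then Δ = μ else Δ = Δ/2;
end;
```

**Procedure Round**$(v)$

```
if v = depot then do nothing
else if e(v) >  Δ/2 then push from v to the depot
else if e(v) < −Δ/2 then push from the depot to v;
end;
```

A link alternately adds and subtracts $e(r)$ on the edges of the tree path, so it changes only the excesses of $r$ and $r'$. In the first stage, Step 1 makes no push, and Step 2 marks the edge $(1,0)$.

**Lemma 4.** *Every push satisfies the hypotheses of Lemma 2, and the following properties are maintained.*

*(a) Only roots have nonzero excess. Every $v$ other than the depot has $|e(v)|\le\Delta$, and has $|e(v)|\le\Delta/2$ whenever the condition of Step 2 is tested.*

*(b) Unmarked edges carry integer multiples of $\Delta$, and marked edges carry at least $\Delta$.*

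*(c) $y$ fits $G$.*

**Proof.** The properties hold initially, and we use induction on the operations.

(a) Round$(v)$ turns $|e(v)|\le\Delta$ into $|e(v)|\le\Delta/2$, and affects no other excess except that of the depot. A link empties the discarded root. It either gives this excess to the depot, or adds two excesses of absolute value at most $\Delta/2$ and is followed by Round. Finally, Step 4 chooses a new unit $\Delta'$ with

$$\mu\le\Delta'\le\Delta/2.\tag{3}$$

(b) Links do not touch unmarked edges, pushes change them by multiples of $\Delta$, and Step 4 halves $\Delta$ unless they all carry zero. This proves the first part.

A stage has at most $N-1$ pushes in Step 1, at most $N-1$ links, and at most one push after each link. Each of these operations changes an edge by at most $\Delta$. An edge marked in a stage with unit $\Delta$ carries at least $6N\Delta$ at that moment. By (3), it loses at most

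$$3(N-1)(\Delta+\Delta/2+\Delta/4+\cdots)=6(N-1)\Delta$$

from then on. This proves the second part.

(c) Pushes preserve the fit by Lemma 2. Links change only marked edges, which are positive before and after the link by (b).

As for the hypotheses of Lemma 2, every positive edge carries at least $\Delta$ by (b). The depot has the marked edge $(1,0)$, so it can both send and receive. A demand point with positive excess, or a supply point with negative excess, has a positive edge by the definition of excess. □

When the procedure returns, the depot also has zero excess, since the excesses sum to zero. The output is therefore optimal by Lemma 1.

To count the pushes, define the net supply of a set $Z$ of points by

$$B(Z)=\sum_{j\in Z}\omega_j-\sum_{i\in Z}\lambda_i.$$

**Lemma 5.** *If Step 1 of a stage with unit $\Delta$ makes a push for the root $v$ of a tree $Z$, then*

$$\Delta/2<|B(Z)|\le13N^3\Delta.$$

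**Proof.** The stage is not the first. Consider the end of the preceding stage, whose unit we call $\Delta^-$. The value $e(v)$ does not change between that moment and the push, so $\Delta/2<|e(v)|\le\Delta$. Summing the excesses over $Z$ gives

$$B(Z)-e(v)=\sum_{j\in Z,\ i\notin Z}y_{i,j}\ -\sum_{i\in Z,\ j\notin Z}y_{i,j}.\tag{4}$$

All edges in (4) are unmarked, because the two ends of a marked edge lie in the same tree.

Hence $B(Z)-e(v)$ is a multiple of $\Delta^-$. As $|e(v)|\le\Delta^-/2$, no number congruent to $e(v)$ modulo $\Delta^-$ has smaller absolute value. Thus $|B(Z)|\ge|e(v)|>\Delta/2$.

For the upper bound, either all edges in (4) carry zero, or $\Delta^-=2\Delta$ and each carries less than $6N\Delta^-=12N\Delta$. There are fewer than $N^2$ of them, so $|B(Z)|\le\Delta+12N^3\Delta$. □

**Corollary 6.** *The procedure makes $O(n\log n)$ pushes and stops after $O(n\log^2n)$ stages.*

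**Proof.** There are fewer than $N$ links in all. Hence Step 2 makes fewer than $N$ pushes, and fewer than $2N$ different trees ever occur. By Lemma 5 and (3), each tree causes at most $1+\log_2(26N^3)$ pushes in Step 1. This gives the first bound.

Now consider consecutive stages with no push and no link. During them $y$ is constant, and at their start every positive edge carries at least the current unit. By (3), all positive edges are marked within $1+\lceil\log_2 6N\rceil$ such stages. Then either the procedure returns, or Step 4 sets $\Delta=\mu$ and the next stage makes a push. So each such run has $O(\log n)$ stages, which gives the second bound. □

**Proof of Theorem 3.** By Lemma 2 and Corollary 6, the pushes take $O(k^2n\log^2n)$ time. It remains to account for the bookkeeping.

Keep the points other than the depot in a heap ordered by $|e(v)|$, and the unmarked edges in a heap ordered by $y_{i,j}$. Step 1 then visits only the points that need a push, and the tests in Steps 2, 3 and 4 only read a maximum. A stage thus takes $O(1)$ time apart from its pushes, marks and links.

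Store the forest by parent pointers. A tree path has at most $2k$ edges, since the graph is bipartite. So in $O(k)$ time we can find a root, join two trees by reversing the pointers on one path, or move an excess to the new root.

Each push or link changes two excesses and $O(k)$ edges, and so costs $O(k\log n)$ in the two new heaps. Links leave the heaps of Section 2 unchanged. Each of the at most $k(n+1)$ marks costs $O(k+\log n)$, and initialization takes $O(k^2n)$ time. The total is $O(k^2n\log^2n)$. □

We remark that the procedure never takes a floor or a binary expansion. All its numbers arise from the input by polynomially many additions, subtractions and halvings. On rational input they therefore have polynomial length, and the algorithm is strongly polynomial.
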